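\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}

\begin{document}
\title{Nonexistence of a Nash equilibrium in a two-player nonzero-sum stopping game with a three-valued private signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time finite-horizon nonzero-sum stopping games in which two players observe a Brownian motion and Player 1 also knows a finitely valued signal. Suppose that the signal has at least three values and that their posterior probabilities are linearly independent, as for an unknown drift with three possible values. We construct bounded, continuous, path-dependent payoffs, observed by both players, under which each strictly prefers that the other stop and there is no Nash equilibrium in randomized stopping times. Existence is not restored by any independent public randomization, nor by a larger Brownian filtration which preserves the original Brownian motion and the posteriors. The reason is that the equilibrium conditions can encode any finite-state stochastic recursion with an infinite past. For a suitable three-valued signal the failure persists when stopping is restricted to a sequence of dates decreasing to zero. On such dates three is the exact threshold: for a two-valued signal and any public filtration, a backward recursion yields an equilibrium under the same conditions on the payoffs.
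\end{abstract}

\section{Introduction}
\subsection{Stopping games}
In the nonzero-sum version of the game of Dynkin \cite{Dynkin}, Player 1 chooses a time $\tau$, Player 2 chooses a time $\nu$, and they receive respectively
\begin{equation}\label{eq:payoffs}
X^1_\tau\ind{\tau\le\nu}+Y^1_\nu\ind{\nu<\tau}\quad\text{and}\quad X^2_\nu\ind{\nu<\tau}+Y^2_\tau\ind{\tau\le\nu}\,.
\end{equation}
When the players share a filtration there is a general existence theory. Shmaya and Solan \cite{ShS} obtained approximate equilibria in discrete time, and Laraki and Solan \cite{LS} did so in continuous time. Exact equilibria exist in wars of attrition, where $X^i\le Y^i$. In particular, by Theorem 2.2 of Hamad\`ene and Zhang \cite{HZ}, bounded continuous adapted payoffs on $[0,T]$ with
\begin{equation}\label{eq:order}
X^i_t<Y^i_t\,,\qquad 0\le t\le T,\quad i=1,2,
\end{equation}
always admit a Nash equilibrium in pure stopping times. Exit from a shrinking market and game options are standard applications.

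\subsection{Asymmetric information}
Gr\"un \cite{Grun} studied zero-sum games on a diffusion in which one player knows a finitely valued state of nature. De Angelis \textit{et al.} \cite{DEG} let this state be the drift, and Gensbittel and Gr\"un \cite{GG} treated privately observed Markov chains. Randomized stopping times are needed in these models, and in the zero-sum case they suffice. Indeed, De Angelis \textit{et al.} \cite{DMP} proved that a saddle point exists for arbitrary filtrations and a class of ordered payoffs containing the bounded continuous ones; see also \cite{DPS}.

For nonzero-sum games, equilibria have been found in particular models, e.g., by De Angelis and Ekstr\"om \cite{DE}, Kwon and Palczewski \cite{KP}, and Cao and Palczewski \cite{CP}. Jacobovic \cite{J}, whose paper is our starting point, adapted the construction of \cite{HZ} to a pair of nested filtrations. His equilibrium result is in discrete time and assumes $X^1\ge Y^1$. He also pointed out the obstacle to backward induction: by not stopping, the informed player discloses information, so present decisions depend on past play.

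This raises the question of whether the theorems of \cite{HZ} and \cite{DMP} have a common extension. That is, does a war of attrition in which one player knows more than the other always have an equilibrium in randomized stopping times? The known Bayesian games without measurable equilibria, such as those of Simon \cite{Simon}, Hellman \cite{Hellman}, and Simon and Tomkowicz \cite{ST}, use a continuum of types and players whose information is not comparable. For one-shot games with nested information, Jacobovic \textit{et al.} \cite{JLS} obtained positive results.

\subsection{The current work}
We show that the answer is negative, already when the public filtration is Brownian, all four payoff processes are public, and the private information is one signal with three values. The result applies to every finitely valued signal with at least three values and linearly independent posteriors (Theorem \ref{thm:main}). For each of them there are bounded continuous payoffs satisfying \eqref{eq:order} with no equilibrium. By \cite{HZ}, the same payoffs have a pure equilibrium if the signal is given to both players or to neither.

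The usual remedy for nonexistence in dynamic games is public randomization, as in Harris \textit{et al.} \cite{HRR}. Here no independent public signal helps. Neither does any public filtration generated by processes with independent increments, as long as the original process remains a Brownian motion and the posteriors are unchanged. An equilibrium does exist in some other enlargement of the filtration. Thus the distinction between strong and weak equilibria, known from mean field games of timing \cite{CDL}, is unavoidable even with two players.

These facts follow from an equivalence (Theorem \ref{thm:realization}). Given any finite-state stochastic recursion with an infinite past, we build a game which has an equilibrium exactly when the recursion has an adapted solution. The state of the recursion is stored in the belief of the uninformed player. That such recursions may lack strong solutions is due to Tsirelson \cite{Ts}; see also Yor \cite{Yor}. The recursion we use is a variant of the finite-field examples of Tsirelson and of Ceillier and Leuridan \cite{CL}, and we analyse it by a coupling in the manner of \cite{CL,ES}. The new step is to force such a recursion by the incentives of a stopping game.

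For a suitable three-valued signal, the counterexample needs only a sequence of dates decreasing to zero. On such a set of dates we prove that a two-valued signal always admits an equilibrium, given by a backward recursion for belief barriers (Theorem \ref{thm:two}). We do not settle the two-valued case when all times in $[0,T]$ are allowed. Our negative results concern exact equilibria and use path-dependent payoffs.

Section \ref{sec:description} describes the model, states the results, and derives the nonexistence theorem from its two ingredients. The remaining proofs are in Section \ref{sec:proofs}.

\section{Game description and the main results}\label{sec:description}
Fix $T\in(0,\infty)$ and a complete probability space with a filtration $\mathbb G=(\G_t)_{0\le t\le T}$ satisfying the usual conditions. Let $\theta$ be a random variable with values in $\{1,\dots,m\}$, called the \emph{type} of Player 1. Player 2 observes $\mathbb G$, while Player 1 observes $\mathbb F=(\G_t\vee\sigma(\theta))_{0\le t\le T}$. The processes $X^1,Y^1,X^2,Y^2$ are bounded, measurable and $\mathbb F$-adapted.

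A \emph{survival process} is a $\mathbb G$-adapted, right-continuous, nonincreasing process with values in $[0,1]$ which vanishes at $T$. Player 1 picks survival processes $S^1,\dots,S^m$, one for each type, and Player 2 picks a survival process $R$. Let $U,V$ be independent uniform variables on $(0,1)$, independent of $\G_T\vee\sigma(\theta)$, and set
\[
\tau^i(u)\equiv\inf\{t;S^i_t\le u\},\qquad \tau\equiv\tau^\theta(U),\qquad \nu\equiv\inf\{t;R_t\le V\}.
\]
These are the usual randomized stopping times of $\mathbb F$ and $\mathbb G$ (see \cite{TV,DMP}), and they include all pure stopping times. Note that $\tau^i(u)>t$ if and only if (iff) $S^i_t>u$. Let $J_1(\tau,\nu)$ and $J_2(\tau,\nu)$ be the expectations of the payoffs \eqref{eq:payoffs}. This game is denoted by $\Gamma(\mathbb G)$. If all stopping times are required to lie in a closed set $\mathbb T\subseteq[0,T]$ containing $T$, we write $\Gamma(\mathbb G,\mathbb T)$.

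\begin{definition}
A pair $(\tau,\nu)$ is a Nash equilibrium iff $J_1(\tau',\nu)\le J_1(\tau,\nu)$ and $J_2(\tau,\nu')\le J_2(\tau,\nu)$ for all strategies $\tau'$ and $\nu'$.
\end{definition}

\subsection{The information structure}
Let $W$ be a one-dimensional Brownian motion with augmented filtration $\mathbb W=(\W_t)$, and let $p^i_t$ be the continuous version of $P(\theta=i\,|\,\W_t)$. Our assumption on the signal is
\begin{equation}\label{eq:LI}
m\ge3\quad\text{and}\quad p^1_T,\dots,p^m_T\ \text{ are linearly independent in }L^2.
\end{equation}

\begin{remark}\normalfont
Condition \eqref{eq:LI} holds for an insider who knows a $\W_T$-measurable variable with $m\ge3$ values of positive probability. It also holds in the unknown-drift model. There the public observes $Z_t=\mu_\theta t+W'_t$, where $W'$ is a Brownian motion independent of $\theta$, and $m\ge3$ distinct drifts have positive prior probabilities $\pi_i$. The filtration of $Z$ is generated by its innovation Brownian motion $W$, and $p^i_T$ is a common positive factor times $\pi_i\exp(\mu_iZ_T-\mu_i^2T/2)$.
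\end{remark}

The basic case is $\mathbb G=\mathbb W$. To allow for additional public signals, possibly on an extension of the probability space, we use the following notions.

\begin{definition}\label{def:noise}
The filtration $\mathbb G$ is \emph{admissible} iff $W$ is a $\mathbb G$-Brownian motion and $P(\theta=i\,|\,\G_T)=p^i_T$ for every $i$. An admissible $\mathbb G$ is \emph{noise-driven} iff there are a $\sigma$-field $\mathcal K$ and a right-continuous $\mathbb R^{\mathbb N}$-valued process $B$ with $B_0=0$ and independent increments, independent of $\mathcal K$, with the following property. If $\G'_t$ is the completion of $\mathcal K\vee\sigma(B_r;r\le t)$, then $\G_t\subseteq\G'_t$ for every $t$ and $W$ is a $(\G_t')$-Brownian motion.
\end{definition}

\begin{remark}\normalfont
The filtration $\mathbb W$ is noise-driven. So is its enlargement by any filtration $(\mathcal K_t)$ independent of $(W,\theta)$: take $\mathcal K=\mathcal K_T$ and $B=W$. So is every admissible filtration generated by finitely or countably many independent Brownian motions or L\'evy processes.
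\end{remark}

\subsection{Equilibria and recursions}
Put $\bar d_k\equiv4^{-k}T/8$. A \emph{schedule} is a sequence $(d_k,\xi_k)_{k\ge1}$ such that:
\begin{itemize}
\item $d_1>d_2>\dots$ are $\mathbb W$-stopping times with $d_k\le\bar d_k$, and the events $A_k\equiv\{d_k=\bar d_k\}$ increase to an event of probability one;
\item $\xi_k$ is uniform on $(0,1)$, $\W_{d_k}$-measurable and independent of $\W_{d_{k+1}}$.
\end{itemize}
Thus a larger index means an earlier date. A \emph{rule} consists of integers $N_k\ge2$ and Borel maps $\Phi_k:\{1,\dots,N_{k+1}\}\times(0,1)\to\{1,\dots,N_k\}$. A \emph{$\mathbb G$-solution} is a sequence of $\G_{d_k}$-measurable variables $x_k$ with
\begin{equation}\label{eq:recursion}
x_k=\Phi_k(x_{k+1},\xi_k),\qquad\forall k\ge1,\quad P\text{-a.s.}
\end{equation}
Finally, let $\mathbb T_0\equiv\{0,3T/8,T\}\cup\{\bar d_k;k\ge0\}$.

\begin{theorem}\label{thm:realization}
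Assume \eqref{eq:LI}. For every rule there are a schedule and bounded continuous $\mathbb W$-adapted payoffs satisfying \eqref{eq:order} such that, for every admissible $\mathbb G$,
\[
\Gamma(\mathbb G)\text{ has a Nash equilibrium}\iff\eqref{eq:recursion}\text{ has a }\mathbb G\text{-solution}.
\]
If $\theta$ is a function of $W_T-W_{T/2}$, the equivalence also holds for $\Gamma(\mathbb G,\mathbb T_0)$.
\end{theorem}

The idea is as follows. Player 1 may leave with payoff zero at the dates $d_k$, until a public lottery closes this exit. Types 1 and 2 are tempted to leave at alternate dates, and the other types never leave. At the end Player 2 takes a single decision, which amounts to a bet on the type of a Player 1 who has stayed. Through this bet, the tempted type gains from staying if his survival probability is below a target, and loses if it is above. The target is computed by $\Phi_k$ from the survival probability of the other type. In equilibrium every target is met, and this is \eqref{eq:recursion}.

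\begin{proposition}\label{prop:recursion}
\begin{enumerate}
\item There is a rule such that, for every schedule and every noise-driven $\mathbb G$, \eqref{eq:recursion} has no $\mathbb G$-solution.
\item For every rule and every schedule, \eqref{eq:recursion} has a $\mathbb G$-solution for some admissible $\mathbb G$ on an extension of the probability space.
\end{enumerate}
\end{proposition}

Theorem \ref{thm:realization} is proved in Subsection \ref{sub:realization} and Proposition \ref{prop:recursion} in Subsection \ref{sub:recursion}.

\subsection{Nonexistence result}
\begin{theorem}\label{thm:main}
Assume \eqref{eq:LI}. There are bounded continuous $\mathbb W$-adapted payoffs satisfying \eqref{eq:order} such that:
\begin{enumerate}
\item $\Gamma(\mathbb W)$ has no Nash equilibrium, and neither has $\Gamma(\mathbb G)$ for any noise-driven $\mathbb G$.
\item If $\theta$ is a function of $W_T-W_{T/2}$, then $\Gamma(\mathbb G,\mathbb T_0)$ has no Nash equilibrium for any noise-driven $\mathbb G$.
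\item $\Gamma(\mathbb G)$ has a Nash equilibrium for some admissible $\mathbb G$ on an extension of the probability space.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem \ref{thm:main}}
Apply Theorem \ref{thm:realization} to the rule in the first part of Proposition \ref{prop:recursion}. An equilibrium for a noise-driven $\mathbb G$ would give a $\mathbb G$-solution, which proves the first two assertions. The third follows from the second part of the proposition. $\blacksquare$

\subsection{Recursive construction for two types}
The next result shows that, on sets of dates such as $\mathbb T_0$, three values cannot be replaced by two. Its proof is in Subsection \ref{sub:two}.

\begin{theorem}\label{thm:two}
Let $m=2$ and let $\mathbb G$ be any filtration satisfying the usual conditions. Then $\Gamma(\mathbb G,\mathbb T)$ has a Nash equilibrium in each of the following cases:
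\begin{enumerate}
\item $\mathbb T$ is finite.
\item $\mathbb T=\{0\}\cup\{t_k;k\ge0\}$ with $T=t_0>t_1>\dots$ and $t_k\to0$, the payoff processes are a.s.\ continuous at $0$, and $X^i_0<Y^i_0$ a.s.\ for $i=1,2$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorem \ref{thm:realization} and the remaining results}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:realization}}\label{sub:realization}
Let $\mathbb G$ be admissible. Every $\mathbb W$-martingale is then a $\mathbb G$-martingale. Hence $P(\theta=i\,|\,\G_\eta)=p^i_\eta$ for every $\mathbb G$-stopping time $\eta$. Moreover, if $\eta$ is a $\mathbb W$-stopping time, a $\W_T$-measurable variable independent of $\W_\eta$ is independent of $\G_\eta$. The construction below does not depend on $\mathbb G$.

\subsubsection*{Dates and lotteries}
Write $p_t$ for the column vector $(p^i_t)$. By \eqref{eq:LI} and continuity, there are $T'\in(T/2,T)$ and $\delta>0$ such that all eigenvalues of $E[p_{T'}p_{T'}^\top]$ are at least $3\delta$. Let $Q_t\equiv E[p_{T'}p_{T'}^\top|\W_t]$ and, using the operator norm, define a continuous strictly increasing clock
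\[
C_t\equiv\frac{8t}{T}+\frac4\delta\Big(\max_{r\le t}\|Q_r-Q_0\|-\delta\Big)^+.
\]
For $k\ge0$ define the stopping times
\[
d_k\equiv C^{-1}(4^{-k}),\quad e_k\equiv C^{-1}(2\cdot4^{-k}),\quad s\equiv C^{-1}(3),\quad\sigma\equiv C^{-1}(4).
\]
Then $\dots<d_1<e_1<d_0<e_0<s<\sigma\le T/2$. The second term of $C$ vanishes near $0$, so $(d_k)$ has the properties required of a schedule. On $[0,\sigma]$ all eigenvalues of $Q_t$ are at least $\delta$. Since $p^i_t\ge(Q_t)_{ii}$ there,
\begin{equation}\label{eq:delta}
p^i_t\ge\delta,\qquad 0\le t\le\sigma.
\end{equation}
In particular, an event in $\G_\sigma\vee\sigma(U,V)$ is null as soon as its intersection with some $\{\theta=i\}$ is null.

\begin{lemma}\label{lem:lottery}
If $\eta<\eta'\le T/2$ are $\mathbb W$-stopping times, there is a uniform variable which is $\W_{\eta'}$-measurable and independent of $\W_\eta$.
\end{lemma}
\begin{proof}
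The path $(W_{(\eta+t)\wedge\eta'}-W_\eta)_{t\le T/2}$ agrees, on a nondegenerate initial interval, with a Brownian motion independent of $\W_\eta$. A Brownian motion agrees with a given function on some such interval with probability zero. Hence the conditional law of this path given $\W_\eta$ has no atoms. Map the path space into $\mathbb R$ by a Borel injection and apply the conditional distribution function.
\end{proof}

Apply the lemma on $[e_k,d_{k-1}]$ for each $k\ge1$. This gives an event $E_k$ of probability $\varepsilon_k\equiv1/(2^k-1)$ and uniform variables $\xi_{k-1},\gamma_{k-1}$ on $(0,1)$, all $\W_{d_{k-1}}$-measurable, independent of each other and of $\G_{e_k}$. Then $(d_k,\xi_k)_{k\ge1}$ is a schedule. Let
\[
K\equiv\max\{k;E_k\text{ occurs}\},\qquad M^k_t\equiv P(E_k|\W_t).
\]
We have $1\le K<\infty$ a.s., $\{K\le k\}\in\W_{d_k}$, and $d_{K-1}$ is a stopping time. On $\{K\le k\}$,
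\begin{equation}\label{eq:K}
P(K=k\,|\,\G_{e_k})=\varepsilon_k,\qquad P(K=k-1\,|\,\G_{e_k})=b_k\varepsilon_k,
\end{equation}
where $b_1\equiv0$ and $b_k\equiv2$ for $k\ge2$. A last application on $[d_0,e_0]$ gives $\ell$ uniform on $\{0,1,2\}$ and $\lambda$ uniform on $(0,1)$. They are $\W_{e_0}$-measurable, and independent of each other and of $\G_{d_0}$.

\subsubsection*{The payoffs}
Let $i(k)\equiv1$ for odd $k$ and $i(k)\equiv2$ for even $k$, and let $j(k)\equiv i(k+1)$. States will be encoded as survival probabilities by
\[
v_k(x)\equiv1-2^{-k}+\frac{2^{-k-1}x}{N_k+1}\,.
\]
Put $g_k\equiv1/(N_{k+1}-1)$ and $\beta_{k,n}\equiv v_k(\Phi_k(n,\xi_k))$, and define
\[
\varphi_k(y)\equiv\beta_{k,1}+\sum_{n=1}^{N_{k+1}-1}(\beta_{k,n+1}-\beta_{k,n})\ind{y>v_{k+1}(n+\gamma_k)}\,.
\]
Every value of $\varphi_k$ is one of the numbers $\beta_{k,n}$, and for $1\le n\le N_{k+1}$,
\begin{equation}\label{eq:phi}
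1-2^{-k}<\varphi_k<1-2^{-k-1},\qquad\varphi_k(v_{k+1}(n))=v_k(\Phi_k(n,\xi_k)).
\end{equation}

Next we define a type $\kappa$, a threshold $w$ and a vector $a\in\mathbb R^m$. Always $a_i\equiv1$ for $i\ge3$. On $\{K=k\}$, with $n\equiv\lceil\lambda/g_k\rceil$, the other quantities are
\[
\begin{array}{c|cccc}
&\kappa&w&a_{i(k)}&a_{j(k)}\\\hline
\ell=0&3&0&3(g_k\beta_{k,1}-b_k)&3\\
\ell=1&i(k)&\lambda&-3g_k&0\\
\ell=2&j(k)&v_{k+1}(n+\gamma_k)&3(\beta_{k,n+1}-\beta_{k,n})&0
\end{array}
\]
Note that $|a_i|\le6$. Let $a'_i\equiv\ind{i=\kappa}-w\ind{i=3}$ and
\[
\zeta^1\equiv a^\top Q_\sigma^{-1}p_{T'},\qquad\zeta^2\equiv a'^\top Q_\sigma^{-1}p_{T'}.
\]
These variables are bounded and $\W_{T'}$-measurable. Conditioning first on $\G_{T'}$ gives
\begin{equation}\label{eq:zeta}
E[\ind{\theta=i}\zeta^1|\G_\sigma]=a_i,\qquad E[\ind{\theta=i}\zeta^2|\G_\sigma]=a_i'.
\end{equation}

Fix $c>\max\{\|\zeta^1\|_\infty,\|\zeta^2\|_\infty,6/\delta\}$. Let $h_t\equiv(1-|C_t-3|)^+$, which vanishes outside $(e_0,\sigma)$ and equals $1$ only at $s$. Let $r_t\equiv(t-T')^+/(T-T')$. Define
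\[
Y^1_t\equiv c\,(1-h_t\ind{\ell\ne0}),\qquad X^2_t\equiv-c\,(1-h_t),\qquad Y^2_t\equiv c+r_t(\zeta^2-c).
\]
Finally, let $X^1_0\equiv0$ and
\[
X^1_t\equiv\begin{cases}
-c\,\varepsilon_k(4^kC_t-1),&t\in[d_k,e_k],\ k\ge K,\\
-cM^k_t-(C_t-2\cdot4^{-k})(4^{1-k}-C_t),&t\in[e_k,d_{k-1}],\ k\ge K,\\
-c+r_t(\zeta^1+c),&t\in[d_{K-1},T].
\end{cases}
\]
The pieces agree at their endpoints, because $M^k_{e_k}=\varepsilon_k$ and $M^k_{d_{k-1}}=\mathbf 1_{E_k}$. Doob's inequality gives $P(\sup_tM^k_t>1/k)\le k\varepsilon_k$, so $X^1$ is a.s.\ continuous at $0$ by the Borel--Cantelli lemma. Thus the four processes are bounded, continuous and $\mathbb W$-adapted.

They satisfy \eqref{eq:order}. Indeed, $X^1\le0<c=Y^1$ on $[0,d_0]$, $X^1=-c<0\le Y^1$ on $[d_0,T']$, and $X^1<c=Y^1$ on $[T',T]$. Also $X^2\le0<c=Y^2$ on $[0,T']$, and $X^2=-c<Y^2$ on $[T',T]$.

\subsubsection*{The best response of Player 2}
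Given $\nu$, define for a $\mathbb G$-stopping time $\eta$
\[
J^i(\eta)\equiv E\big[\ind{\theta=i}\big(X^1_\eta\ind{\eta\le\nu}+Y^1_\nu\ind{\nu<\eta}\big)\big].
\]
Since $J_1(\tau,\nu)=\sum_i\int_0^1J^i(\tau^i(u))du$, the strategy $\tau$ is a best response iff $\tau^i(u)$ maximizes $J^i$ for every $i$ and almost every $u$.

Put $Z\equiv Y^1_\nu\ind{\nu<T}+\zeta^1\ind{\nu=T}$. Replacing $\eta$ by $T$ on an event $A\in\G_\eta$ changes $J^i$ by
\begin{equation}\label{eq:gain}
E\big[\mathbf 1_A\ind{\theta=i,\ \eta\le\nu}(Z-X^1_\eta)\big].
\end{equation}
By the definition of the payoffs, $Z>X^1_\eta$ on $\{d_0\le\eta\le\nu,\ \eta<T\}$. Let $\bar\eta$ equal $\eta$ on $\{\eta<d_0\}$ and $T$ otherwise. Then
\begin{equation}\label{eq:bar}
J^i(\eta)\le J^i(\bar\eta),\ \text{ with equality iff }\ P(\theta=i,\ d_0\le\eta\le\nu,\ \eta<T)=0.
\end{equation}

\begin{lemma}\label{lem:P2}
Let $(\tau,\nu)$ be a Nash equilibrium and $D\equiv S^\kappa_{d_0}-w$. Then, almost surely:
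\begin{enumerate}
\item $\tau^i(U)\notin[d_0,s]$ for every $i$, and $\tau^i(U)>s$ for $i\ge3$.
\item $\nu\in\{s\}\cup[\sigma,T]$, with $\nu>s$ on $\{D>0\}$ and $\nu=s$ on $\{D<0\}$.
\item $\nu\in\{s,T\}$ on $\{\tau>s\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i\ge3$. We have $Z\ge Y^1_\nu\ind{\nu<\sigma}+\zeta^1\ind{\nu\ge\sigma}$. By \eqref{eq:delta} and \eqref{eq:zeta},
\[
E[\ind{\theta=i}Z\,|\,\G_\sigma\vee\sigma(V)]\ge\delta Y^1_\nu\ind{\nu<\sigma}+\ind{\nu\ge\sigma}\ge\ind{\ell=0}.
\]
So for $A=\{\eta<d_0\}$ the gain \eqref{eq:gain} is at least $P(\eta<d_0,\eta\le\nu)/3$, and this probability vanishes if $\eta$ maximizes $J^i$. Together with \eqref{eq:bar}, this shows that
\begin{equation}\label{eq:onpath}
\tau>\nu\ \text{ or }\ \tau=T,\qquad\text{a.s. on }\{\tau\ge d_0\}\cup\{\theta\ge3\}.
\end{equation}

Replacing $\nu$ by $\nu\vee s$ changes $J_2$ by
\begin{equation}\label{eq:delay}
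E\big[\ind{\nu<s\wedge\tau}(c\ind{\tau\le s}-X^2_\nu)\big].
\end{equation}
Since $X^2<0$ before $s$, we get $P(\nu<s\wedge\tau)=0$. By \eqref{eq:onpath}, $P(\theta=3,\nu<s)=0$, so $\nu\ge s$ a.s.\ by \eqref{eq:delta}. Now \eqref{eq:onpath} and \eqref{eq:delta} give the first assertion.

That assertion and \eqref{eq:zeta} imply
\[
E[\ind{\tau>s}\zeta^2\,|\,\G_\sigma\vee\sigma(V)]=\sum_iS^i_sa'_i=D.
\]
By \eqref{eq:onpath}, on $\{\tau>s\}$ Player 2 receives $X^2_\nu$ if $\nu<T$ and $\zeta^2$ if $\nu=T$. Therefore
\begin{align}\label{eq:J2}
J_2(\tau,\nu)={}&cP(\tau\le s)+E[D\ind{\nu\ge\sigma}]\\
&+E[X^2_\nu\ind{\tau>s,\ s<\nu<\sigma}]-E[(c+\zeta^2)\ind{\tau>s,\ \sigma\le\nu<T}].\nonumber
\end{align}
On the other hand $Y^2\ge\zeta^2$. So by stopping at $s$ on $\{D\le0\}$ and at $T$ otherwise, Player 2 obtains at least $cP(\tau\le s)+ED^+$. Since $X^2<0$ on $(s,\sigma)$ and $c+\zeta^2>0$, both events in the second line of \eqref{eq:J2} are null, and $E[D\ind{\nu\ge\sigma}]=ED^+$. Finally $\tau>s$ on $\{\theta=3\}$, so \eqref{eq:delta} gives $P(s<\nu<\sigma)=0$. The other two assertions follow.
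\end{proof}

\subsubsection*{The reduced problem of Player 1}
Suppose that $\nu\in\{s\}\cup[\sigma,T]$ and that $\nu>s$ on $\{\ell=0\}$. This holds in every equilibrium by Lemma \ref{lem:P2}, because $D=1$ on $\{\ell=0\}$. Define
\[
H^i\equiv E[a_i\ind{\nu>s}|\G_{d_0}],\qquad I^i(\eta)\equiv E\big[p^i_\eta X^1_\eta\ind{\eta<d_0}+H^i\ind{\eta\ge d_0}\big].
\]
We have $Z=\zeta^1\ind{\nu>s}+(c-\zeta^1)\ind{\sigma\le\nu<T}$, so \eqref{eq:zeta} yields
\begin{equation}\label{eq:JI}
J^i(\bar\eta)=I^i(\eta)+E\big[(c-\zeta^1)\ind{\theta=i,\ \eta\ge d_0,\ \sigma\le\nu<T}\big]\ge I^i(\eta).
\end{equation}
In an equilibrium, for $\eta=\tau^i(u)$ and almost every $u$, equality holds in \eqref{eq:bar} and, by Lemma \ref{lem:P2}, in \eqref{eq:JI}. Hence $\tau^i(u)$ maximizes $I^i$ for almost every $u$.

The table shows that $|H^i|\le6$ and that $H^{j(k)}=1$ on $\{K=k\}$. If moreover $\{\nu>s\}=\{S^\kappa_{d_0}>w\}$ a.s., then averaging over $\ell$ and $\lambda$ gives
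\begin{equation}\label{eq:H}
H^{i(k)}=g_k\Big(\varphi_k\big(S^{j(k)}_{d_0}\big)-S^{i(k)}_{d_0}\Big)-b_k\qquad\text{on }\{K=k\}.
\end{equation}

For $k\ge0$, let $\eta_k$ equal $d_{k-1}$ on $\{K<k\}$ and $T$ on $\{K\ge k\}$. This is a stopping time, and the integrand of $I^i(\eta_k)$ is $H^i\ind{K\ge k}$.

\begin{lemma}\label{lem:windows}
If $i\in\{1,2\}$ and $\eta$ maximizes $I^i$, then almost surely
\[
\eta\in\{0\}\cup[d_0,T]\cup\bigcup_{k\ge K,\ i(k)=i}[d_k,e_k].
\]
\end{lemma}
\begin{proof}
Each event below belongs to $\G_\eta$. We give a modification of $\eta$ on it which is a strict improvement unless the event is null.

On $\{d_{K-1}\le\eta<d_0\}$ we have $p^i_\eta X^1_\eta\le-c\delta<-6\le H^i$, so switch to $T$.

On $\{K\le k,\ e_k<\eta<d_{k-1}\}$ switch to $\eta_k$. The conditional payoff given $\G_\eta$ becomes at least $-6M^k_\eta$, whereas $p^i_\eta X^1_\eta<-c\delta M^k_\eta\le-6M^k_\eta$.

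If $i=j(k)$, switch to $\eta_k$ on $A=\{K\le k,\ d_k\le\eta\le e_k\}$. Since $A\in\G_{e_k}$, \eqref{eq:K} shows that a nonpositive contribution is replaced by $\varepsilon_kP(A)$.
\end{proof}

\subsubsection*{An equilibrium yields a solution}
Let $(\tau,\nu)$ be an equilibrium and put
\[
y_k\equiv S^{i(k)}_{e_k},\qquad z_k\equiv\varphi_k(y_{k+1}).
\]
The target $z_k$ is $\G_{d_k}$-measurable. By Lemmas \ref{lem:P2} and \ref{lem:windows}, on $\{K=k\}$ we have $S^{i(k)}_{d_0}=y_k$ and $S^{j(k)}_{d_0}=y_{k+1}$. Since $\lambda$ is independent of $y_k$ and $\gamma_k$ is independent of $y_{k+1}$, it follows that $P(D=0)=0$. Thus \eqref{eq:H} applies. By \eqref{eq:K} the constants cancel, and
\begin{equation}\label{eq:f}
f_k\equiv E\big[H^{i(k)}\ind{K\in\{k-1,k\}}\big|\G_{e_k}\big]=\varepsilon_kg_k(z_k-y_k)\ind{K\le k}.
\end{equation}
Fix $i\in\{1,2\}$. In the next three paragraphs all indices $k,n$ satisfy $i(k)=i(n)=i$. Let $u\in(0,1)$ be such that $\eta=\tau^i(u)$ maximizes $I^i$.

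On $A=\{K\le k,\ d_k\le\eta\le e_k,\ u<z_k\}$ we have $y_k\le u<z_k$, so $f_k>0$. Switching to $\eta_{k-1}$ on $A$ replaces a nonpositive contribution by $E[\mathbf 1_Af_k]$. Hence $A$ is null. Next let $A=\{\eta=0\}$ and choose $n$ with $1-2^{-n}>u$. On $A$ we have $y_k\le u<z_k$ for all $k\ge n$. Switching to $\eta_{n-1}$ replaces zero by $\sum_{k\ge n}E[\mathbf 1_Af_k]$, so this event is null as well.

By \eqref{eq:phi}, $z_k$ increases with $k$. Hence Lemma \ref{lem:windows} and the last paragraph give $\eta>e_k$, that is $y_k>u$, a.s.\ on $\{K\le k,\ u<z_k\}$. Letting $u$ run through a countable dense set, we obtain $y_k\ge z_k$ on $\{K\le k\}$. Thus $f_k\le0$.

Now take $u<1/2$. Then $u<z_k$ for every $k$, so $\eta\ge d_0$ a.s., and
\[
0=I^i(0)\le I^i(\eta)=EH^i=\sum_kEf_k\,.
\]
Therefore every $f_k$ vanishes.

We have proved that $y_k=z_k$ on $\{K\le k\}$ for all $k\ge1$. Write $z_k=v_k(\tilde x_k)$, where $\tilde x_k\in\{1,\dots,N_k\}$ is $\G_{d_k}$-measurable. By \eqref{eq:phi}, $\tilde x_k=\Phi_k(\tilde x_{k+1},\xi_k)$ on $\{K\le k+1\}$. For $n>k$, start the recursion from $\tilde x_n$ and run it down to the index $k$. The result is $\G_{d_k}$-measurable, and it does not depend on $n$ once $n\ge K$. Its limit $x_k$ defines a $\mathbb G$-solution.

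\subsubsection*{A solution yields an equilibrium}
Let $(x_k)$ be a $\mathbb G$-solution. Types $i\ge3$ stop at $T$. For $i\in\{1,2\}$, let $S^i_0=1$ and let $S^i$ jump to $v_k(x_k)$ at each $d_k$ with $k\ge K$ and $i(k)=i$. Between these dates, and from the last of them until $T$, it is constant. This is a survival process, because $v_k(x_k)$ increases to $1$ with $k$. Player 2 stops at $T$ if $D=S^\kappa_{d_0}-w>0$, and at $s$ otherwise.

By \eqref{eq:delay}, Player 2 need only consider deviations that do not stop before $s$. Formula \eqref{eq:J2} holds for all of these, so none gives more than $cP(\tau\le s)+ED^+=J_2(\tau,\nu)$.

By \eqref{eq:bar} and \eqref{eq:JI}, $J^i(\eta)\le I^i(\eta)$ for every $\eta$, with equality for $\eta=\tau^i(u)$. For $i\ge3$ we have $H^i\ge0$, so stopping at $T$ is optimal. Let $i\in\{1,2\}$ and $L_\eta\equiv E[H^i|\G_\eta]$. By \eqref{eq:recursion}, \eqref{eq:phi} and \eqref{eq:H}, $H^{i(k)}=-b_k$ on $\{K=k\}$. So the conditional expectations $f_k$ in \eqref{eq:f} vanish, and consequently:
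\begin{itemize}
\item $L_0=0$;
\item on $\{K\le k,\ d_k\le\eta\le e_k\}$, $L_\eta$ equals $0$ if $i=i(k)$ and $\varepsilon_k$ otherwise;
\item on $\{K\le k,\ e_k<\eta<d_{k-1}\}$, $L_\eta\ge-6M^k_\eta$, because $L_{d_{k-1}}\ge-6\cdot\mathbf 1_{E_k}$ on $\{K\le k\}$;
\item on $\{d_{K-1}\le\eta<d_0\}$, $L_\eta\ge-6$.
\end{itemize}
In each case $p^i_\eta X^1_\eta\le L_\eta$. Thus $I^i(\eta)\le EH^i$, with equality for $\eta=\tau^i(u)$. So the pair is an equilibrium.

Finally, suppose that $\theta$ is a function of $W_T-W_{T/2}$. Then $Q$ is constant on $[0,T/2]$, so $d_k=\bar d_k$ and $s=3T/8$. Every deviation used to derive the solution only moves a stopping time to $0$, $s$, $T$ or some $d_k$, and the equilibrium just constructed uses only these dates. Hence both implications hold for $\Gamma(\mathbb G,\mathbb T_0)$. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:recursion}}\label{sub:recursion}
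For the first part, let $q_k\equiv2^{2^k}$ and $N_k\equiv q_k^2$, and let $GF(q_k)$ be the field with $q_k$ elements. Identify $\{1,\dots,N_k\}$ with $GF(q_k)^2$. Since $N_{k+1}=q_k^4$, the polynomials of degree at most $3$ over $GF(q_k)$ can be listed as $\Pi_{k,x}$, $1\le x\le N_{k+1}$. Split $(0,1)$ into $q_k$ equal intervals labelled by $GF(q_k)$, write $\hat\xi$ for the label of $\xi$, and set
\[
\Phi_k(x,\xi)\equiv\big(\hat\xi,\ \Pi_{k,x}(\hat\xi)\big).
\]
Assume that $(x_k)$ is a $\mathbb G$-solution, with $\mathcal K$, $B$ and $\G'_t$ as in Definition \ref{def:noise}. Let $B^{(l)}$ be the path of increments of $B$ on $[\bar d_{l+1},\bar d_l]$. These paths are independent of each other and of $\mathcal K$. Up to null sets, $x_k$ and $\xi_k$ are measurable with respect to $\mathcal K\vee\sigma(B^{(l)};l\ge k)$.

Take a copy $\tilde B$ of $B$, independent of everything else. Let $x^n_k,\xi^n_k$ be obtained from $x_k,\xi_k$ by substituting $\tilde B^{(l)}$ for $B^{(l)}$ for all $l\ge n$. The substitution preserves the joint law, so the new variables also satisfy \eqref{eq:recursion}. By martingale convergence, $x_k$ agrees, with probability tending to one, with a variable measurable with respect to $\mathcal K\vee\sigma(B^{(l)};k\le l<n)$. Therefore
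\begin{equation}\label{eq:couple}
P(x_k=x^n_k)\to1\quad\text{as }n\to\infty,\qquad\forall k\ge1.
\end{equation}

Let $\mathcal A_l\equiv\G'_{\bar d_{l+1}}\vee\sigma(\tilde B)$. Since $W$ is a $(\G'_t)$-Brownian motion, the conditional law of $\xi_l$ given $\mathcal A_l$ is its conditional law given $\W_{\bar d_{l+1}}$. On $A_{l+1}$ this law is uniform. As $x^n_n$ is $\mathcal A_n$-measurable,
\[
P(A_{n+1},\ x_n=x^n_n)\le1/q_n\,.
\]
For $l<n$, both $x_{l+1}$ and $x^n_{l+1}$ are $\mathcal A_l$-measurable. If they differ while $x_l=x^n_l$, then $\hat\xi_l$ is a root of the nonzero polynomial $\Pi_{l,x_{l+1}}-\Pi_{l,x^n_{l+1}}$. Hence
\[
P(A_{l+1},\ x_{l+1}\ne x^n_{l+1},\ x_l=x^n_l)\le3/q_l\,.
\]
The events $A_l$ increase, so for all $n>k$,
\[
P(x_k=x^n_k)\le1-P(A_{k+1})+\sum_{l\ge k}3/q_l\,.
\]
For large $k$ the right side is below $1/2$, which contradicts \eqref{eq:couple}.

For the second part, start the recursion from the state $1$ at the index $n$, and denote the resulting states by $x_{k,n}$, $k\le n$. Along a subsequence of $n$, every indicator $\ind{x_{k,n}=x}$ converges weakly in $L^2$ to some $\mu_k(x)$. Then $\mu_k$ is a $\W_{d_k}$-measurable probability vector, and it is a.s.\ the image of $\mu_{k+1}$ under $\Phi_k(\cdot,\xi_k)$. Kolmogorov's theorem gives a random law on the sequences satisfying \eqref{eq:recursion} whose marginals are the $\mu_k$. Extend the space by drawing $(x_k)$ from this law.

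Given the original space, the conditional law of $(x_l)_{l\ge k}$ is $\W_{d_k}$-measurable. So the conditional law of $(x_k\ind{d_k\le t})_{k\ge1}$ is $\W_t$-measurable for every $t$. Let $\mathbb G$ be the usual augmentation of the filtration generated by $W$ and these processes. It follows that $W$ is a $\mathbb G$-Brownian motion and that $\theta$ is conditionally independent of $\G_T$ given $\W_T$. Thus $\mathbb G$ is admissible and $(x_k)$ is a $\mathbb G$-solution. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:two}}\label{sub:two}
In the finite case too, list the dates as $T=t_0>t_1>\dots$. Regard type 1, type 2 and Player 2 as three agents. Split each date $t_k$, $k\ge1$, into the consecutive \emph{moves} $3k$, $3k-1$, $3k-2$, which belong to these agents in this order. Move $0$ takes place at $T$ and belongs to all three. Let $\Hc_n$ be the $\sigma$-field of $\mathbb G$ at the date of move $n$.

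\emph{Tail $n$} is the game made of the moves $n,n-1,\dots,0$. Let $x\ge0$ be bounded and $\Hc_n$-measurable. A \emph{plan of mass $x$} for an agent assigns to each of his moves $l\le n$ a nonnegative $\Hc_l$-measurable stopping mass, with total $x$. Payoffs extend bilinearly to plans, and the payoff of type $i$ carries the factor $\ind{\theta=i}$. A plan $\rho$ of mass $1$ for Player 2 \emph{supports} a pair $\mu=(\mu^1,\mu^2)$ of plans for the types if no agent gains by choosing another plan of the same mass.

Plans can be pasted along events in $\Hc_n$, so optimality in expectation is the same as a.s.\ optimality conditionally on $\Hc_n$. We shall use two facts.
\begin{enumerate}
\item[(a)] Support is preserved by such pasting, by multiplying $\mu$ by a nonnegative $\Hc_n$-measurable factor that keeps it bounded, and by taking $\Hc_n$-measurable convex combinations of plans supporting the same $\mu$.
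\item[(b)] If $\rho_j$ supports $\mu_j$, $\mu_j\to\mu$ boundedly and a.s., and $\rho_j\to\rho$ weakly in $L^2$, then $\rho$ supports $\mu$.
\end{enumerate}
Fact (a) follows from conditional optimality and bilinearity. For (b), write a deviation of a type as his mass times a plan of mass $1$, and pass to the limit in each inequality. Note also that the plans of Player 2 form a weakly compact set.

For a move $n$ of type 1 and an $\Hc_n$-measurable \emph{barrier} $\alpha_n\in[0,1]$, define
\[
\psi_n(x^1,x^2)\equiv\Big(x^1\wedge\frac{\alpha_nx^2}{1-\alpha_n},\ x^2\Big)\quad\text{on }\{\alpha_n<1\},
\]
and let $\psi_n$ be the identity on $\{\alpha_n=1\}$. For a move of type 2 exchange the coordinates. For a move of Player 2 let $\psi_n$ be the identity. Each $\psi_n$ is continuous, nondecreasing and positively homogeneous, and $\psi_n(x)\le x$. Let $\Psi_n(x)$ be the pair of plans which stops the masses $x-\psi_n(x)$ at move $n$ and continues with $\Psi_{n-1}(\psi_n(x))$. The pair $\Psi_0(x)$ stops everything.

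\begin{lemma}\label{lem:barrier}
The barriers can be chosen recursively so that, for every $n$ and every bounded $\Hc_n$-measurable pair of masses $x$, some plan supports $\Psi_n(x)$.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Suppose that the claim holds for $n-1$.

If move $n$ belongs to Player 2, take $\rho$ supporting $\Psi_{n-1}(x)$. Let him stop at move $n$ on the event where this is conditionally better than $\rho$, and follow $\rho$ elsewhere. On that event the payoffs of the types do not depend on their plans. So the new plan supports $\Psi_n(x)$.

By symmetry, it remains to treat a move of type 1, say at the date $t$. For an $\Hc_n$-measurable $\alpha\in[0,1]$, let $\Sigma(\alpha)\ne\emptyset$ be the set of plans supporting $\Psi_{n-1}(\alpha,1-\alpha)$. Consider the essential supremum of the conditional payoffs of type 1 given $\Hc_n$, against $\rho$, over plans of mass $1$ in tail $n-1$. Let $G(\rho)$ be this supremum minus $E[\ind{\theta=1}X^1_t|\Hc_n]$, so that $G(\rho)$ is his gain from continuing.

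For $A\in\Hc_n$, the condition that $G(\rho)\le0$ on $A$ is weakly closed. For $\rho\in\Sigma(\alpha)$, the variable $\alpha G(\rho)$ is the conditional gain of the prescribed plan of type 1. It is therefore affine on $\Sigma(\alpha)$, and it converges weakly when $\alpha$ converges a.s.\ and $\rho$ converges weakly.

Let $\mathcal B$ be the set of all $\alpha$ for which some $\rho\in\Sigma(\alpha)$ has $G(\rho)\le0$ on $\{\alpha<1\}$. It contains $1$. It is closed under minima by (a), and under decreasing limits by (b) and weak compactness. So it contains its essential infimum, which we take as $\alpha_n$. Let $\rho^-$ be a corresponding plan. By minimality and pasting,
\begin{equation}\label{eq:below}
G(\rho)>0\ \text{ on }\{\alpha<\alpha_n\},\qquad\text{for all }\alpha\text{ and all }\rho\in\Sigma(\alpha).
\end{equation}
Apply this to $\alpha=(1-1/j)\alpha_n$ and take a weak limit point as $j\to\infty$. We get $\rho^+\in\Sigma(\alpha_n)$ with $\alpha_nG(\rho^+)\ge0$. A suitable $\Hc_n$-measurable convex combination $\rho^*\in\Sigma(\alpha_n)$ of $\rho^-$ and $\rho^+$ then satisfies
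\begin{equation}\label{eq:at}
G(\rho^*)\le0\ \text{ on }\{\alpha_n<1\},\qquad G(\rho^*)\ge0\ \text{ on }\{\alpha_n>0\}.
\end{equation}

Given $x$, let $\alpha\equiv x^1/(x^1+x^2)$, with $0/0=0$. Let $\rho$ equal $\rho^*$ on $\{\alpha\ge\alpha_n\}$ and a member of $\Sigma(\alpha)$ elsewhere. The vector $\psi_n(x)$ is a multiple of $(\alpha\wedge\alpha_n,1-\alpha\wedge\alpha_n)$, so $\rho$ supports $\Psi_{n-1}(\psi_n(x))$ by (a). By \eqref{eq:below} and \eqref{eq:at}, type 1 stops positive mass at move $n$ only where $G(\rho)\le0$, and keeps positive mass only where $G(\rho)\ge0$. So his plan is optimal. The problem of type 2 is unchanged, and the payoff of Player 2 from the mass stopped at move $n$ does not depend on his plan. Hence $\rho$ supports $\Psi_n(x)$.
\end{proof}

Taking $\Psi_{3k}(1,1)$ and a supporting plan, we obtain an equilibrium $(\tau_k,\nu_k)$ on the dates $t_k,\dots,t_0$. This proves the first case.

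In the second case, let $S^{i,k}$ and $R^k$ be the survival processes of $(\tau_k,\nu_k)$. The maps $\psi_n$ are nondecreasing and $\psi_n(x)\le x$. So $S^{i,k}_{t_l}$ is nonincreasing in $k$, and it converges a.s.\ to some $S^i_{t_l}$. Pass to a subsequence along which every $R^k_{t_l}$ converges weakly to some $R_{t_l}$. Set $S^i_0\equiv\lim_lS^i_{t_l}$ and $R_0\equiv\lim_lR_{t_l}$. By right-continuity of $\mathbb G$, this defines strategies $(\tau,\nu)$ in $\Gamma(\mathbb G,\mathbb T)$. Let
\[
\omega_l\equiv\sum_{i=1}^2E\sup_{t\in\mathbb T,\,t\le t_l}\big(|X^i_t-X^i_0|+|Y^i_t-Y^i_0|\big),
\]
so that $\omega_l\to0$. For $k\ge l\ge1$ the deviations $\tau_k\vee t_{l-1}$ and $\nu_k\vee t_{l-1}$ are unprofitable, which gives
\[
E[(Y^1_0-X^1_0)\ind{\tau_k\le\nu_k\le t_l}]\le2\omega_{l-1},\qquad E[(Y^2_0-X^2_0)\ind{\nu_k<\tau_k\le t_l}]\le2\omega_{l-1}.
\]
Since $X^i_0<Y^i_0$, it follows that
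\begin{equation}\label{eq:ties}
\sup_kP(\tau_k\vee\nu_k\le t_l)\to0\quad\text{as }l\to\infty.
\end{equation}

Modify the game as follows. If both chosen times are at most $t_l$, pay zero. If exactly one is, use the payoff processes at time $0$. This changes $J_i$ by at most $\omega_l$ plus a constant times the probability that both times are at most $t_l$. This probability and the modified payoffs are affine in each player's survival probabilities at $t_0,\dots,t_l$ and depend on no others. So they converge along our subsequence. By \eqref{eq:ties}, $J_i(\tau_k,\nu_k)\to J_i(\tau,\nu)$.

In the same way, $J_1(\tau',\nu_k)\to J_1(\tau',\nu)$ and $J_2(\tau_k,\nu')\to J_2(\tau,\nu')$ whenever $\tau',\nu'\ge t_l$ for some $l$. Such deviations are therefore unprofitable against $(\tau,\nu)$. For arbitrary $\tau'$ and $\nu'$, continuity at $0$ and $X^1_0<Y^1_0$ give
\[
\liminf_lJ_1(\tau'\vee t_l,\nu)\ge J_1(\tau',\nu),\qquad\lim_lJ_2(\tau,\nu'\vee t_l)=J_2(\tau,\nu').
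\]
Hence $(\tau,\nu)$ is a Nash equilibrium. $\blacksquare$

\end{document}
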